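\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tL}{\widetilde{L}}
\newcommand{\tU}{\widetilde{U}}
\newcommand{\nF}[1]{\left\|#1\right\|_F}
\newcommand{\nS}[1]{\left\|#1\right\|_2}
\DeclareMathOperator{\slt}{slt}
\DeclareMathOperator{\ut}{ut}
\DeclareMathOperator{\up}{up}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\diag}{diag}

\title{An inductive proof of the rigorous perturbation bounds\\ of Li and Wei for the LU and QR factorizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Wei bounded the change in the LU factors of a real matrix with nonsingular leading principal submatrices, and in the triangular QR factor of a real matrix of full column rank, under explicit smallness conditions on a normwise or componentwise perturbation. Their proofs rest on Lyapunov majorants and the Banach fixed point principle. We prove the same bounds, under the same conditions, by induction on the order of the matrix. For the LU factorization, the inductive step consists of a pivot check and two linear inequalities, and it gives existence, uniqueness and both bounds together. For the QR factorization, one square root must also be estimated. No fixed point theorem, continuity argument or limit is used.
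\end{abstract}

\section{INTRODUCTION}

All matrices in this paper are real. We write $I_n$ for the $n\times n$ identity matrix and $e_1,\dots,e_n$ for its columns.

An LU factorization of $A\in\R^{n\times n}$ is a representation
\begin{equation}\label{LU}
A=LU
\end{equation}
with $L$ unit lower triangular and $U$ upper triangular. When all leading principal submatrices of $A$ are nonsingular, there is exactly one, and its pivots $u_{kk}$ are nonzero. Likewise, each $A\in\R^{m\times n}$ of rank $n$ has exactly one QR factorization
\begin{equation}\label{QR}
A=QR,
\end{equation}
where $Q^TQ=I_n$ and $R$ is upper triangular with positive diagonal; see \cite{Higham}.

A perturbation bound for these factors is called rigorous when it has no unspecified higher-order remainder. Early bounds of this kind are due to Barrlund \cite{Barrlund} for \eqref{LU}, and to Stewart \cite{Stewart77} and Sun \cite{Sun} for \eqref{QR}. The optimal first-order constants were identified by Chang and Paige \cite{CP} and by Chang, Paige and Stewart \cite{CPS97}. Li and Wei \cite{LW} turned these first-order results into rigorous ones. Let $\alpha$ and $\beta$ be the optimal constants for $L$ and $U$. Their main theorem says that if $\alpha\beta\nF{\Delta A}<1/4$, then $A+\Delta A$ has a unique LU factorization, and its factors differ from $L$ and $U$ in the Frobenius norm by at most $\alpha\rho$ and $\beta\rho$, where
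\[
\rho=\frac{2\nF{\Delta A}}{1+\sqrt{1-4\alpha\beta\nF{\Delta A}}}.
\]
They also proved a counterpart for $R$, and componentwise versions of both results.

The changes in the factors satisfy a quadratic matrix equation, and the difficulty is to show that they form its small solution. The methods known to us do this analytically. For the Cholesky factorization, Chang, Paige and Stewart \cite{CPS96} used a fixed point theorem of Stewart \cite[Theorem 3.1]{Stewart73}. Dopico and Molera \cite{DM} summed power series. Chang and Stehl\'e \cite{CS} followed the factors continuously along $A+t\Delta A$. Li and Wei combined Lyapunov majorants \cite{KGMP} with the contraction principle, and this technique remains in use in recent work \cite{FKRR,Farooq}.

In this paper we replace the analysis by the textbook construction of the factors, which adds one row and one column at a time. The key point is that the equation for $\Delta L$ does not involve the last column of $\Delta U$. The rest of $\Delta U$ belongs to the problem of order $n-1$, so it is bounded by induction. The inequality for $\Delta L$ is then linear, and once it is solved, so is the inequality for $\Delta U$. The theorems are those of \cite{LW}; our contribution is this proof, which uses no result of \cite{LW}.

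Section 2 fixes the notation. Section 3 proves the main theorem and its componentwise version, Section 4 treats the QR factorization, and Section 5 concludes. Theorems 3.1, 3.2, 4.1 and 4.2 carry the same numbers as in \cite{LW}.

\section{NOTATION AND PRELIMINARIES}

We write $\nF{\cdot}$ and $\nS{\cdot}$ for the Frobenius and spectral norms, and recall that $\nF{XY}\le\nF{X}\nF{Y}$. For a linear map $\mathcal T$ on matrices, $\|\mathcal T\|$ is the norm induced by $\nF{\cdot}$. Absolute values and inequalities of matrices are entrywise.

For $W\in\R^{n\times n}$, let $\slt(W)$ be its strictly lower triangular part, let $\ut(W)=W-\slt(W)$, and let $\up(W)$ be $\ut(W)$ with the diagonal halved. Let $W_{n-1}$ be the leading submatrix of order $n-1$, and put $P=I_n-e_ne_n^T$.

With the factors in \eqref{LU} and \eqref{QR} we associate the usual first-order maps \cite{CP,CPS97,Stewart93},
\begin{align*}
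\cL(W)&=L\slt(L^{-1}WU^{-1}), & \cU(W)&=\ut(L^{-1}WU^{-1})\,U,\\
\cH(W)&=\up(R^{-T}WR^{-1})\,R, & \cG(W)&=\cH(R^TW+W^TR).
\end{align*}
Since $\slt$ discards the last column and $U^{-1}P=\diag(U_{n-1}^{-1},0)$,
\begin{equation}\label{lastcol}
\cL(W)=L\slt\bigl(L^{-1}W\diag(U_{n-1}^{-1},0)\bigr)=\cL(WP).
\end{equation}

Let $\cL_{n-1},\cU_{n-1},\cH_{n-1}$ be the maps formed from $L_{n-1},U_{n-1},R_{n-1}$. We have $(ST)_{n-1}=S_{n-1}T_{n-1}$ whenever $S$ is lower triangular or $T$ is upper triangular. Therefore, for $\mathcal T=\cL,\cU,\cH$,
\begin{equation}\label{inherit}
\mathcal T_{n-1}(W_{n-1})=\mathcal T(W)_{n-1},\qquad\text{and so}\qquad \|\mathcal T_{n-1}\|\le\|\mathcal T\|.
\end{equation}
The inequality follows by taking $W$ with zero last row and column.

We also recall how an LU factorization is bordered. The equation
\begin{equation}\label{border}
B=\begin{bmatrix}B_{n-1}&v\\ w^T&d\end{bmatrix}
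=\begin{bmatrix}L_0&0\\ l^T&1\end{bmatrix}\begin{bmatrix}U_0&u\\ 0&\mu\end{bmatrix}
\end{equation}
means that $B_{n-1}=L_0U_0$, $L_0u=v$, $l^TU_0=w^T$ and $\mu=d-l^Tu$. Hence, if $B_{n-1}$ has a unique LU factorization and its pivots are nonzero, then $B$ has a unique LU factorization, which extends that of $B_{n-1}$. The last pivot $\mu$ may be zero.

Finally, we relate these maps to the matrices in \cite{LW}; this is needed only to state the theorems in their original form. Let $\vc$ stack the columns of a matrix, so that $\vc(SWT)=(T^T\otimes S)\vc(W)$. Let $M_{\slt},M_{\ut},M_{\up}$ and $\Pi$ represent $\slt,\ut,\up$ and transposition in these coordinates. Then $\cL,\cU,\cH,\cG$ are represented, respectively, by
\begin{equation}\label{kron}
\begin{aligned}
&(I_n\otimes L)M_{\slt}\bigl(\diag(U_{n-1}^{-T},0)\otimes L^{-1}\bigr),
&&(U^T\otimes I_n)M_{\ut}(U^{-T}\otimes L^{-1}),\\
&(R^T\otimes I_n)M_{\up}(R^{-T}\otimes R^{-T}),
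&&(R^T\otimes I_n)M_{\up}\bigl[R^{-T}\otimes I_n+(I_n\otimes R^{-T})\Pi\bigr].
\end{aligned}
\end{equation}
The values of $\cL$ are strictly lower triangular and those of the other maps are upper triangular. Deleting the zero rows that correspond to the remaining positions gives the matrices $Y_L,Y_U,H_R,G_R$ of \cite{LW}. Thus $\nS{Y_L},\nS{Y_U},\nS{H_R},\nS{G_R}$ equal $\|\cL\|,\|\cU\|,\|\cH\|,\|\cG\|$, and they also equal the spectral norms of the matrices in \eqref{kron}.

\section{PERTURBATION BOUNDS FOR THE LU FACTORIZATION}

Let $A=LU$ with $U$ nonsingular, and let $E\in\R^{n\times n}$. Any LU factorization
\begin{equation}\label{pertLU}
A+E=(L+\Delta L)(U+\Delta U)
\end{equation}
satisfies $L^{-1}\Delta L+\Delta U\,U^{-1}=L^{-1}(E-\Delta L\,\Delta U)U^{-1}$. The two terms on the left are strictly lower triangular and upper triangular, respectively. Separating them and using \eqref{lastcol}, we get
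\begin{equation}\label{eqLU}
\Delta L=\cL(E)-\cL(\Delta L\,\Delta U\,P),\qquad
\Delta U=\cU(E)-\cU(\Delta L\,\Delta U).
\end{equation}

We prove the following assertion by induction on $n$.

\medskip\noindent
\textbf{Assertion A.} \emph{Let $\alpha\ge\|\cL\|$ and $\beta\ge\|\cU\|$. Suppose that $x,y\ge0$ satisfy $\alpha y<1$, $\beta x<1$ and
\begin{equation}\label{hypA}
\nF{\cL(E)}\le(1-\alpha y)x,\qquad \nF{\cU(E)}\le(1-\beta x)y.
\end{equation}
Then $A+E$ has a unique LU factorization \eqref{pertLU}, and $\nF{\Delta L}\le x$, $\nF{\Delta U}\le y$.}

\begin{proof}
For $n=1$ we have $\Delta L=0$ and $\Delta U=E=\cU(E)$, and the assertion is clear.

Let $n>1$. By \eqref{inherit}, the hypotheses pass to the leading submatrices with the same $\alpha,\beta,x,y$. So $(A+E)_{n-1}$ has a unique LU factorization, and its upper factor is $U_{n-1}+D$ with $\nF{D}\le y$. For $k<n$, the $(n,k)$ entry of $\cL(e_ne_k^T)=e_ne_k^TU^{-1}P$ is $1/u_{kk}$. Hence $\alpha|u_{kk}|\ge1$, and
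\[
|d_{kk}|\le y<1/\alpha\le|u_{kk}|.
\]
The pivots $u_{kk}+d_{kk}$ are therefore nonzero. By \eqref{border}, $A+E$ has a unique LU factorization, and $\Delta U\,P=\diag(D,0)$. The first equation in \eqref{eqLU} now gives
\[
\nF{\Delta L}\le(1-\alpha y)x+\alpha y\nF{\Delta L},\qquad\text{that is,}\qquad\nF{\Delta L}\le x.
\]
With this bound, the second equation gives
\[
\nF{\Delta U}\le(1-\beta x)y+\beta x\nF{\Delta U},\qquad\text{that is,}\qquad\nF{\Delta U}\le y.\qedhere
\]
\end{proof}

The main theorem follows by choosing $x$ and $y$.

\begin{theorem}\label{main}
Let $A\in\R^{n\times n}$ have nonsingular leading principal submatrices and the LU factorization \eqref{LU}. Let $\Delta A\in\R^{n\times n}$, and put $\alpha=\nS{Y_L}$, $\beta=\nS{Y_U}$ and $\delta=\nF{\Delta A}$. If
\begin{equation}\label{condLU}
\alpha\beta\delta\le\frac14,
\end{equation}
then $A+\Delta A$ has a unique LU factorization $(L+\Delta L)(U+\Delta U)$, and
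\begin{equation}\label{boundLU}
\nF{\Delta L}\le\frac{2\alpha\delta}{1+\sqrt{1-4\alpha\beta\delta}}\le2\alpha\delta,\qquad
\nF{\Delta U}\le\frac{2\beta\delta}{1+\sqrt{1-4\alpha\beta\delta}}\le2\beta\delta.
\end{equation}
Here $\alpha$ and $\beta$ are also the spectral norms of the first two matrices in \eqref{kron}.
\end{theorem}

\begin{proof}
The number $\rho=2\delta/(1+\sqrt{1-4\alpha\beta\delta})$ satisfies $\alpha\beta\rho\le1/2$ and $(1-\alpha\beta\rho)\rho=\delta$. Apply Assertion A with $E=\Delta A$, $x=\alpha\rho$ and $y=\beta\rho$. The right-hand sides in \eqref{hypA} are then $\alpha\delta$ and $\beta\delta$, so \eqref{hypA} holds. The last sentence of the theorem was shown in Section 2.
\end{proof}

\begin{remark}
The proof in \cite{LW} solves a two-component majorant equation, constructs an invariant set, bounds the spectral radius of a Jacobian, and applies a generalized contraction principle. It can be shortened by taking $W=E-\Delta L\,\Delta U$ as the only unknown, so that $W=E-\cL(W)\cU(W)$. Even then it needs a fixed point theorem, and passing from uniqueness in a ball to uniqueness among all LU factorizations needs a further argument. In the induction above, the pivot check gives existence and uniqueness at once. The induction also allows equality in \eqref{condLU}.
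\end{remark}

\begin{remark}
The ingredients have earlier sources. Bordering is classical. Formula \eqref{lastcol} and the inequality $\|\cL\|\ge\nS{U_{n-1}^{-1}}$, of which our pivot estimate is a weak form, go back to Chang and Paige \cite{CP}. Chang and Stehl\'e \cite{CS} also bound one factor of the quadratic term first and then absorb that term into the left-hand side. Their preliminary bound comes from a continuity lemma. Ours is the induction hypothesis.
\end{remark}

\begin{remark}
Condition \eqref{condLU}, even when strict, does not make $A+\Delta A$ nonsingular. For $A=\diag(1,\mu)$ with $0<\mu<1/4$ we have $\alpha=\beta=1$, so $\Delta A=-\mu e_2e_2^T$ is allowed. This is why the last pivot in \eqref{border} is permitted to vanish.
\end{remark}

We turn to componentwise perturbations. The backward error of Gaussian elimination has the form \cite[Theorem 9.3]{Higham}
\begin{equation}\label{backLU}
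A+\Delta A=\tL\tU,\qquad|\Delta A|\le\varepsilon|\tL||\tU|,
\end{equation}
with $\tL$ unit lower triangular, $\tU$ upper triangular and $\varepsilon\ge0$. For nonsingular $\tU$, let $Y_{\tL}$ and $Y_{\tU}$ be formed from $\tL$ and $\tU$ as in Section 2.

\begin{theorem}
Let \eqref{backLU} hold with $\tU$ nonsingular. Put $\alpha=\nS{|Y_{\tL}|}$, $\beta=\nS{|Y_{\tU}|}$ and
\[
a=\nS{|Y_{\tL}|\vc(|\tL||\tU|)},\qquad b=\nS{|Y_{\tU}|\vc(|\tL||\tU|)},\qquad c=b\alpha-a\beta.
\]
If $|c|\varepsilon<1$ and $4a\beta\varepsilon<(1-c\varepsilon)^2$, then $A$ has a unique LU factorization $A=LU$. With $s=\sqrt{(1-c\varepsilon)^2-4a\beta\varepsilon}$, its factors satisfy
\[
\|\tL-L\|_F\le\frac{2a\varepsilon}{1-c\varepsilon+s}\le\frac{2a\varepsilon}{1-c\varepsilon},\qquad
\|\tU-U\|_F\le\frac{2b\varepsilon}{1+c\varepsilon+s}\le\frac{2b\varepsilon}{1+c\varepsilon}.
\]
\end{theorem}

\begin{proof}
Form $\cL$ and $\cU$ from $\tL$ and $\tU$, and let $E=-\Delta A$. Then $\|\cL\|\le\alpha$ and $\|\cU\|\le\beta$, and \eqref{backLU} gives $\nF{\cL(E)}\le a\varepsilon$ and $\nF{\cU(E)}\le b\varepsilon$. Take $x=2a\varepsilon/(1-c\varepsilon+s)$ and $y=2b\varepsilon/(1+c\varepsilon+s)$. Since $4a\beta\varepsilon=(1-c\varepsilon)^2-s^2$ and $4b\alpha\varepsilon=(1+c\varepsilon)^2-s^2$, we have
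\[
1-\beta x=\tfrac12(1+c\varepsilon+s)>0,\qquad 1-\alpha y=\tfrac12(1-c\varepsilon+s)>0.
\]
Thus $(1-\alpha y)x=a\varepsilon$ and $(1-\beta x)y=b\varepsilon$, and Assertion A applies to $\tL\tU+E=A$.
\end{proof}

\section{PERTURBATION BOUNDS FOR THE QR FACTORIZATION}

Since $A^TA=R^TR$, it suffices to study the Cholesky factor of $R^TR+F$ for symmetric $F$. Write $r=r_{nn}$. For upper triangular $Z$ and any $W$,
\begin{equation}\label{Hfacts}
\cH(R^TZ+Z^TR)=Z,\qquad P\cH(W)=P\cH(PW),\qquad \cH(e_ne_n^T)=\frac{e_ne_n^T}{2r}.
\end{equation}
The first identity holds because $\up(T+T^T)=T$ for the upper triangular matrix $T=ZR^{-1}$. For the other two, use $R^{-T}e_n=e_n/r$ and $e_n^TR=re_n^T$. These give the third identity directly. They also show that $\cH(e_nw^T)$ is a multiple of $e_ne_n^T$ for every $w$, which gives the second.

As in Section 3, we argue by induction on $n$.

\medskip\noindent
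\textbf{Assertion B.} \emph{Let $R$ be upper triangular with positive diagonal, let $F$ be symmetric, and let $h\ge\|\cH\|$. Suppose that $\rho\ge0$ satisfies $2h\rho<1$ and $\nF{\cH(F)}\le(1-h\rho)\rho$. Then
\[
R^TR+F=(R+Z)^T(R+Z)
\]
for an upper triangular $Z$ such that $R+Z$ has positive diagonal and $\nF{Z}\le\rho$.}

\begin{proof}
For $n=1$, read the leading blocks below as empty, so that $V=0$. For $n>1$, the hypotheses pass to the leading submatrices by \eqref{inherit}, and induction gives a solution $Z_0$ of order $n-1$ with $\nF{Z_0}\le\rho$. Since $R_{n-1}+Z_0$ is nonsingular, we can solve for a vector $z$ and then a scalar $\tau$ such that
\begin{equation}\label{partial}
R^TR+F=(R+V)^T(R+V)+\tau e_ne_n^T,\qquad V=\begin{bmatrix}Z_0&z\\0&0\end{bmatrix}.
\end{equation}
Cancelling $R^TR$ and applying $\cH$, we obtain from \eqref{Hfacts}
\begin{equation}\label{eqR}
V+\frac{\tau}{2r}e_ne_n^T=\cH(F)-\cH(V^TV).
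\end{equation}
Multiplying on the left by $P$ gives $V=P\cH(F)-P\cH\bigl((VP)^TV\bigr)$. As $\nF{VP}=\nF{Z_0}\le\rho$,
\[
\nF{V}\le(1-h\rho)\rho+h\rho\nF{V},\qquad\text{that is,}\qquad\nF{V}\le\rho.
\]

It remains to supply the last diagonal entry. Define $\sigma\in[0,\rho]$ by $\sigma^2=\rho^2-\nF{V}^2$. The right-hand side of \eqref{eqR} has norm at most $(1-h\rho)\rho+h\nF{V}^2=\rho-h\sigma^2$. The two terms on its left have disjoint supports, so
\[
\Bigl(\frac{\tau}{2r}\Bigr)^2\le(\rho-h\sigma^2)^2-(\rho^2-\sigma^2)
=\sigma^2(1-2h\rho+h^2\sigma^2)\le\sigma^2(1-h\sigma)^2.
\]
The last identity in \eqref{Hfacts} gives $2rh\ge1$. Hence $\sigma<1/(2h)\le r$ and $|\tau|\le2r\sigma(1-h\sigma)\le2r\sigma-\sigma^2$, so that
\[
0<(r-\sigma)^2\le r^2+\tau\le(r+\sigma)^2.
\]
Thus $r^2+\tau=(r+\zeta)^2$ with $r+\zeta>0$ and $|\zeta|\le\sigma$. By \eqref{partial}, the matrix $Z=V+\zeta e_ne_n^T$ gives the required factorization, and $\nF{Z}^2\le\nF{V}^2+\sigma^2=\rho^2$.
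\end{proof}

Now let $A=QR$ as in \eqref{QR}, and put $F=(A+\Delta A)^T(A+\Delta A)-A^TA$. Then
\begin{equation}\label{HF}
\cH(F)=\cG(Q^T\Delta A)+\cH(\Delta A^T\Delta A).
\end{equation}
Suppose that
\begin{equation}\label{hypR}
\|\cH\|\le h,\qquad\nF{\cH(F)}\le\eta,\qquad h\eta<\tfrac14.
\end{equation}
The number $\rho=2\eta/(1+\sqrt{1-4h\eta})$ satisfies $2h\rho<1$ and $(1-h\rho)\rho=\eta$, so Assertion B applies. It shows that $(A+\Delta A)^T(A+\Delta A)$ is positive definite with Cholesky factor $R+Z$. Hence $A+\Delta A$ has rank $n$, its unique QR factorization has the triangular factor $R+\Delta R=R+Z$, and
\begin{equation}\label{boundR}
\nF{\Delta R}\le\frac{2\eta}{1+\sqrt{1-4h\eta}}\le2\eta.
\end{equation}
Both QR theorems follow by choosing $h$ and $\eta$.

\begin{theorem}\label{QRnorm}
Let $A\in\R^{m\times n}$ have rank $n$ and the QR factorization \eqref{QR}, and let $\Delta A\in\R^{m\times n}$. Put
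\[
h=\nS{H_R},\qquad\eta=\nS{G_R}\nF{Q^T\Delta A}+\nS{H_R}\nF{\Delta A}^2.
\]
If $h\eta<1/4$, then $A+\Delta A$ has a unique QR factorization, and its triangular factor $R+\Delta R$ satisfies \eqref{boundR}. Furthermore,
\[
2\eta\le(1+2\nS{G_R})\nF{\Delta A},
\]
with strict inequality when $\Delta A\ne0$.
\end{theorem}

\begin{proof}
Equation \eqref{HF} gives \eqref{hypR}. For the last bound, use $\nF{Q^T\Delta A}\le\nF{\Delta A}$ together with $2h\nF{\Delta A}<1$, which follows from $h^2\nF{\Delta A}^2\le h\eta<1/4$.
\end{proof}

\begin{remark}
The hypothesis of \cite[Theorem 4.1]{LW} has $\nF{\Delta A}$ in place of $\nF{Q^T\Delta A}$, and so implies the one above. Note also that the equation $(R+Z)^T(R+Z)=R^TR+F$ alone does not determine the signs of the diagonal of $R+Z$. The induction makes them positive as it proceeds.
\end{remark}

For the componentwise version, let $\varepsilon\ge0$, let $C\in\R^{m\times m}$ have entries in $[0,1]$, and assume that
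\begin{equation}\label{backQR}
|\Delta A|\le\varepsilon C|A|.
\end{equation}
Define $\widetilde c=\nS{|H_R|}$, $\omega=\nS{|R|}\nF{C|Q|}$ and
\begin{align*}
\widetilde a&=\nS{|G_R|(|R^T|\otimes I_n)}\nF{|Q^T|C|Q|},\\
\widetilde b&=\nS{|H_R|(|R^T|\otimes|R^T|)}\nF{|Q^T|C^TC|Q|}.
\end{align*}

\begin{theorem}\label{QRcomp}
Let $A\in\R^{m\times n}$ have rank $n$ and the QR factorization \eqref{QR}, and let \eqref{backQR} hold. Put $h=\widetilde c$ and $\eta=\widetilde a\varepsilon+\widetilde b\varepsilon^2$. If $h\eta<1/4$, then $A+\Delta A$ has a unique QR factorization, and its triangular factor $R+\Delta R$ satisfies \eqref{boundR}. Furthermore,
\[
2\eta\le(\omega+2\widetilde a)\varepsilon,
\]
with strict inequality when $\omega\varepsilon>0$.
\end{theorem}

\begin{proof}
Since $|A|\le|Q||R|$, we have
\[
|Q^T\Delta A|\le\varepsilon\bigl(|Q^T|C|Q|\bigr)|R|,\qquad
|\Delta A^T\Delta A|\le\varepsilon^2|R^T|\bigl(|Q^T|C^TC|Q|\bigr)|R|.
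\]
Applying $\vc$ shows that the two terms in \eqref{HF} have norms at most $\widetilde a\varepsilon$ and $\widetilde b\varepsilon^2$. Also $\|\cH\|\le\widetilde c$, so \eqref{hypR} holds. Finally, $\widetilde b\le\widetilde c\,\omega^2$ and $4\widetilde b\,\widetilde c\,\varepsilon^2<1$. Hence $(2\widetilde b\varepsilon)^2\le4\widetilde b\,\widetilde c\,\varepsilon^2\omega^2\le\omega^2$, and the last inequality is strict when $\omega>0$.
\end{proof}

\begin{remark}
The final inequalities of Theorems \ref{QRnorm} and \ref{QRcomp} are written as strict in \cite{LW}. In the cases excluded here, $\Delta A=0$ and $\omega\varepsilon=0$ respectively, both sides are zero.
\end{remark}

\section{CONCLUDING REMARKS}

The four theorems of \cite{LW} follow from two facts about triangular factors. The first-order maps restrict to leading submatrices without growing in norm. Apart from the last diagonal entry of $R$, each unknown enters its equation linearly once the earlier unknowns are fixed. The simplification is greatest for the main theorem on the LU factorization, where no exceptional entry occurs. Assertion B also gives a perturbation bound for the Cholesky factorization, of the type obtained in \cite{CPS96} from a fixed point theorem. We have not changed the constants in the bounds, and so the cost of evaluating them is the same as in \cite{LW}.

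\end{document}
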